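\documentclass[final,authoryear,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\def\P{{\bf P}}
\def\E{{\bf E}}
\def\R{{\bf R}}
\def\la{\lambda}
\def\eps{\epsilon}
\def\dd{\mathrm{d}}
\def\ph{\pi^{\rm h}}
\def\bs{\bar s}
\def\cE{{\cal E}}
\def\cF{{\cal F}}

\begin{document}
\begin{frontmatter}

\title{The Cost of Simple Rules for Minimizing the Probability of Lifetime Ruin:\\
A Spectral Law for Independent Stationary Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A retiree consumes at a constant rate and invests in a riskless asset and in a stock whose volatility is random, bounded, and bounded away from zero. We study an explicit rule that uses observed volatility but no volatility model. For every stationary volatility that is independent of the stock's noise, its probability of lifetime ruin exceeds that of an optimal investor who foresees the volatility by an amount comparable to $\int \omega^2(1+|\omega|^3)^{-1}F(\dd\omega)$, in which $F$ is the spectral measure of half the squared Sharpe ratio. No rule that is linear in the shortfall from the safe level reduces this excess by more than a constant factor, even if it is chosen with hindsight. The constants depend on the volatility only through its bounds. For correlated volatility, we prove a nearly quadratic upper bound under moment conditions. For an independent Ornstein--Uhlenbeck factor with short time scale $\eps$, foresight has a value of order $\eps\ln(1/\eps)$, and the rule attains the exact local asymptotic cost of not knowing the factor's drift.
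\end{abstract}

\end{frontmatter}

\section{Introduction}

A member of a defined contribution plan must invest her own savings after she retires. An actuary who advises her can measure today's volatility fairly well. It is much harder to say whether volatility has one factor or several, whether its paths are rough, or how long its memory is. Advice is, therefore, most useful when it consists of a simple formula and a statement of how much is lost by following it, valid for many models at once.

Earlier authors have minimized the probability of lifetime ruin (1) in a Black--Scholes market, where the optimal investment is proportional to the shortfall of wealth from the safe level \citep{Y04}; (2) with annuities or borrowing constraints \citep{MMY06,BY07}; (3) with an age-dependent hazard rate, for which updating the constant-hazard formula performs well numerically \citep{MY06}; and (4) with random consumption, by duality with a game of control and stopping \citep{BY11}. \citet{BHY11} introduced stochastic volatility and asked for simple rules that are almost optimal. They derived a formal expansion for a fast and a slow factor, in which the harmonic mean of the variance appears. They also found numerically that inserting the current volatility into the Black--Scholes formula works well. They did not bound the error of either approximation.

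The closest rigorous results concern utility of terminal wealth. \citet{FHS22} justify the two-scale expansion of \citet{FSZ17} with an error ${\cal O}(\eps+\delta)$. \citet{FH18} treat a fast fractional factor and, for general utilities, prove asymptotic optimality within a restricted class of strategies. These are asymptotic results for a known model and a fixed horizon. For a controlled hitting time in a factor model, \citet{LSWY26} give a viscosity characterization and a numerical method. We know of no earlier two-sided estimate of the loss from a simple rule in the ruin problem.

We proceed as follows. Section 2 describes the market and our {\it harmonic rule}, which computes the exponent in the Black--Scholes formula from the harmonic mean of the variance realized so far. Section 3 bounds its excess probability of ruin by means of a stopping problem. Section 4 proves a matching lower bound for all linear rules. Section 5 returns to the factor model of \citet{BHY11}, and Section 6 gives examples.

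Our main finding is Theorem \ref{thm:main}. Let the volatility be stationary, independent of the stock's noise, and, as everywhere in this paper, bounded and bounded away from zero. Let $F$ be the spectral measure of half the squared Sharpe ratio. Write $J(\pi)$ for the probability of ruin under $\pi$, $\ph$ for the harmonic rule, and $\psi^\circ$ for the minimum probability of ruin of an investor who knows the whole volatility path in advance. Then,
\[
\frac{\Gamma}{C}\le\inf_{\pi\ \rm linear}J(\pi)-\psi^\circ\le J(\ph)-\psi^\circ\le C\,\Gamma,
\qquad
\Gamma=\int_\R\frac{\omega^2}{1+|\omega|^3}\,F(\dd\omega).
\]
There is no Markov or mixing assumption and no small parameter. The autocovariance alone determines, up to a constant factor, what a linear rule must lose, and a single rule achieves this for all such volatility processes.

We also obtain three results for the factor model. First, for arbitrary correlations, the harmonic rule is optimal up to ${\cal O}((\eps+\delta)^\beta)$ for every $\beta<1$, provided the volatility is Lipschitz in the slow factor (Corollary \ref{cor:two}). Second, for a single independent fast factor, every strategy without foresight, linear or not, loses at least order $\eps\ln(1/\eps)$ against $\psi^\circ$. By contrast, using the current volatility everywhere in the Black--Scholes formula causes a loss that does not vanish (Theorem \ref{thm:fast}). Third, when the drift of that factor is unknown, the harmonic rule is locally asymptotically optimal among all strategies, including the leading constant (Theorem \ref{thm:learn}).

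\section{The Financial Market and Linear Investment Rules}

In this section, we specify the market, the rules to be studied, and the benchmarks against which we measure them.

Let $B$ be a standard Brownian motion on $(\Omega,\cF,\P,{\bf F}=\{\cF_t\}_{t\ge0})$. The riskless asset earns the rate $r>0$, and the stock follows $\dd S_t=S_t(\mu\,\dd t+\sigma_t\,\dd B_t)$ with $\mu>r$. The volatility $\sigma$ is positive and progressively measurable. We assume throughout that, for constants $0<s_-\le s_+$,
\[
\theta_t=\frac{\mu-r}{\sigma_t},\qquad s_t=\tfrac12\theta_t^2\in[s_-,s_+].
\]
The individual consumes at the rate $c>0$ and holds the amount $\pi_t$ in the stock, so that
\[
\dd W_t=[rW_t+(\mu-r)\pi_t-c]\,\dd t+\sigma_t\pi_t\,\dd B_t,\qquad W_0=w\in(0,c/r).
\]
Strategies are progressively measurable, with locally square integrable paths. Let $\tau_0$ be the first time that $W$ reaches zero. The time of death is independent of the market and exponential with parameter $\la>0$. The probability of lifetime ruin and its minimum are, thus,
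\[
J(\pi)=\E\big[e^{-\la\tau_0}\big],\qquad \psi=\inf_\pi J(\pi).
\]
If the initial volatility is random, these quantities are averaged over it.

We work with the {\it shortfall} $X_t=1-rW_t/c$ and put $x=X_0\in(0,1)$. Ruin occurs when $X$ reaches $1$. If $X$ reaches $0$, we set $\pi=0$ from then on, which can only lower $J$. Until then, every strategy can be written in terms of a {\it multiplier} $k_t$:
\begin{equation}\label{eq:X}
\pi_t=k_t\,\frac{\mu-r}{\sigma_t^2}\Big(\frac cr-W_t\Big),\qquad
\dd\ln X_t=\big[r-(2k_t+k_t^2)s_t\big]\dd t-k_t\theta_t\,\dd B_t .
\end{equation}
For $s>0$, let $p(s)$ be the root greater than $1$ of $rp-\la=sp/(p-1)$, and put
\[
k(s)=\frac1{p(s)-1}=\frac{r-\la/p(s)}{s}.
\]
The function $p$ is smooth and strictly increasing. When $s_t\equiv s$, the multiplier $k(s)$ is optimal and $\psi=x^{p(s)}$ \citep{Y04}.

A strategy is a {\it linear rule} if $k_t$ is a measurable function of $t$ and of the volatility path and is locally square integrable in $t$. The strategies $\pi^a$, $\pi^b$, and $\pi^c$ of \citet{BHY11} are of this kind. Scaling a position by inverse variance, as in \eqref{eq:X}, is also the basis of the portfolios of \citet{MM17}. Let $A(t,t')$ be the average of $s$ over the interval between $t$ and $t'$. The {\it harmonic rule} $\ph$ is the linear rule with
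\begin{equation}\label{eq:rule}
k_t=k\big(A(0,t)\big),\qquad A(0,t)=\frac{(\mu-r)^2}{2t}\int_0^t\frac{\dd t'}{\sigma_{t'}^2}.
\end{equation}

We call the volatility {\it independent} if $B$ remains a Brownian motion when the whole path of $\sigma$ is added to $\cF_0$. In that case, $\psi^\circ$ denotes the minimum of $J$ over strategies in the enlarged filtration, and linear rules may also use the whole path. Clearly, $\psi^\circ\le\psi\le J(\ph)$. Comparison with hindsight is in the spirit of \citet{C91}, although our benchmark foresees only the volatility and may use any dynamic strategy.

Unless we say otherwise, $C$ is a positive constant that depends only on $r,\la,s_-,s_+$, and $x$, and it may change from line to line. Two quantities are related by $\asymp$ if their ratio lies in $[1/C,C]$. We fix $\alpha=\min(r,\la)/16$.

\section{Bounding the Excess Probability of Ruin from Above}

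\subsection{A Related Optimal Stopping Problem}

We begin with a form of the duality between ruin and stopping used by \citet{BY11}. We then change the clock so that the Sharpe ratio becomes constant. Fix $\bs\in[s_-,s_+]$, and write
\[
p=p(\bs),\quad k=k(\bs),\quad q=pk=1+k,\quad \bar\theta=\sqrt{2\bs},\quad D_t=\int_0^t(s_{t'}-\bs)\,\dd t' .
\]
Let $\xi_t=\exp(-\int_0^t\theta\,\dd B-\int_0^t s\,\dd t')$. Up to $\tau_0$, the process $e^{-rt}\xi_tX_t$ is a local martingale between $0$ and $e^{-rt}\xi_t$. Hence, $\E[e^{-r\tau_0}\xi_{\tau_0};\tau_0<\infty]=x$, and
\begin{equation}\label{eq:budget}
J(\pi)=px^p-\E\big[px^{p-1}e^{-r\tau_0}\xi_{\tau_0}-e^{-\la\tau_0};\ \tau_0<\infty\big].
\end{equation}

The new clock is $a(t)=t+D_t/\bs$. It is bi-Lipschitz, and we write its inverse as $t(a)=a+\Delta(a)$, so that $\Delta(a(t))=-D_t/\bs$. In the time-changed filtration, $\widetilde B_a=\bar\theta^{-1}\int_0^{t(a)}\theta\,\dd B$ is a Brownian motion. Define
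\[
U_a=\ln x+k\big[(\la-r)a+\ln\xi_{t(a)}\big]=\ln x+\big[r-(2k+k^2)\bs\big]a-k\bar\theta\widetilde B_a .
\]
Then, $x^{-p}e^{-\la a+pU_a}$ is the exponential martingale of $-q\bar\theta\widetilde B$. Put $\tau=a(\tau_0)$. Only the joint law of the continuous processes $\widetilde B$, $\Delta$, and $a\wedge\tau$ matters below. We may, therefore, work on their canonical path space, where this martingale is the density process of a probability $\P^*$. Under $\P^*$, the process $B^*_a=\widetilde B_a+q\bar\theta a$ is a Brownian motion, and
\[
U_a=\ln x+\hat r a-\hat\theta B^*_a,\qquad \hat r=r+k^2\bs,\qquad\hat\theta=k\bar\theta,\qquad \frac{\hat r^2}{2\hat\theta^2}\ge r .
\]
Set $U_\infty=\infty$. If $\Delta$ is bounded, then \eqref{eq:budget} becomes
\begin{equation}\label{eq:dual}
x^{-p}J(\pi)=1+\Lambda(\tau)-p\,\E^*\big[e^{-U_\tau}g_r(\tau)\big]+\E^*\big[e^{-pU_\tau}g_\la(\tau)\big],
\end{equation}
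in which $g_r=e^{-r\Delta}-1$, $g_\la=e^{-\la\Delta}-1$, and
\[
\Lambda(\tau)=\E^*\ell(U_\tau),\qquad \ell(u)=p-1-pe^{-u}+e^{-pu}.
\]
Note that $\ell(u)\asymp u^2$ for $|u|\le1$ and $\ell(u)\asymp1+e^{-pu}$ for $|u|\ge1$. Also, $\Lambda(\tau)$ is finite because $\E^*e^{-pU_\tau}\le x^{-p}$.

\subsection{Stability with Respect to the Clock}

When $\Delta=0$, the best time in \eqref{eq:dual} is the first passage of $U$ above zero. We must bound what any other stopping time can gain from the last two terms. We do so by indexing time by the running maximum of $U$, a device familiar in optimal stopping; see, for example, \citet{CST13}. Let
\[
M_a=\max_{[0,a]}U,\qquad T_l=\inf\{a:U_a>l\},\qquad \varrho_a=|M_a|+M_a-U_a,\qquad l_0=\tfrac14\min(1,|\ln x|),
\]
with $\varrho_\infty=\infty$. Under $\P^*$, the process $(T_l)_{l\ge\ln x}$ is a driftless subordinator in the filtration sampled at the times $T_l$. Its L\'evy measure satisfies $\Pi(\dd h)\le Ch^{-3/2}e^{-rh}\dd h$. The explicit densities of $T_l$ and of $(M_a,U_a)$ give
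\begin{equation}\label{eq:dens}
\P^*(T_l\in\dd a)\le Ce^{-ra}\dd a\quad(|l|\le l_0),\qquad
\P^*(\varrho_a\le z)\le Cz^2e^{-ra}\quad(0<z\le2l_0).
\end{equation}

Call an adapted process $g$ {\it regular} if $|g|\le C$, its paths are Lipschitz with constant $C$, and one of the following holds. Each case comes with a size $N(g)$.
\begin{itemize}
\item[(a)] $g$ is deterministic. Then,
\[
N(g)=\int_0^\infty e^{-2\alpha a}\Big[g(a)^2+\int_0^1\frac{|g(a+h)-g(a)|^2}{h^2}\,\dd h\Big]\dd a .
\]
\item[(b)] $|g(a+h)-g(a)|\le\phi(h)$ for a deterministic, nondecreasing, concave $\phi$ with $\phi(0)=0$. Then, $N(g)=(\|g\|_\infty+\int\phi\,\dd\Pi)^2$.
\end{itemize}

\begin{lemma}\label{lem:stab}
Let $g$ be regular, $j\in\{1,p\}$, and $\gamma\in(0,1)$. For any stopping time $\tau$, the event $G=\{\varrho_\tau\le l_0\}$ satisfies $\P^*(G^c)\le C\Lambda(\tau)$, and
\[
\big|\E^*[e^{-jU_\tau}g(\tau)]-\E^*g(T_0)\big|+\E^*\big[|g(\tau)|\varrho_\tau;G\big]
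\le C(\gamma+\|g\|_\infty)\Lambda(\tau)+C\gamma^{-3}N(g).
\]
\end{lemma}

\begin{proof}
{\it Step 1: Decomposition.} We have $|U|\le\varrho\le2M^++|U|$. Doob's $L^2$ inequality for the bounded submartingale $(1-e^{-2\hat rU/\hat\theta^2})^+$ bounds $\E^*\min(1,M_\tau^+)^2$ by $C\,\E^*\min(1,U_\tau^2)$. Thus,
\begin{equation}\label{eq:rho}
\E^*\min(1,\varrho_\tau^2)\le C\Lambda(\tau),
\end{equation}
which proves the first assertion.

Let $L$ be the point of $[-l_0,l_0]$ nearest to $M_\tau$. For $-l_0\le l<l_0$, we have $\{L\le l\}=\{\tau\le T_l\}$, so $L$ is a stopping time for the subordinator. On $G$, the time $T_L$ is the first passage above $M_\tau$ after $\tau$. Given the past at $\tau$, the difference $T_L-\tau$ is then distributed as an increment of the subordinator over a length $M_\tau-U_\tau\le\varrho_\tau$. Now, $|e^{-jU_\tau}-1|\le C\varrho_\tau$ on $G$, and $e^{-ju}\le C(1+\ell(u))$ for all $u$. The left side of the inequality in the lemma is, therefore, at most
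\begin{equation}\label{eq:three}
C\|g\|_\infty\Lambda(\tau)+C\,\E^*\big[|g(\tau)|\varrho_\tau;G\big]+\big|\E^*[g(T_L)-g(\tau);G]\big|+\big|\E^*[g(T_L)-g(T_0)]\big| .
\end{equation}

In case (b), $\phi$ is subadditive. By the compensation formula for the jumps of the subordinator, the last two terms sum to at most $(\E^*[\varrho_\tau;G]+\E^*|L|)\int\phi\,\dd\Pi$. By \eqref{eq:rho}, the last three terms are at most $C\sqrt{N(g)\Lambda(\tau)}$, which proves the lemma. From now on, assume (a).

{\it Step 2: A half derivative.} Let $P_lg(a)=\E^*g(a+T_l-T_0)$ for $l\ge0$, and define
\[
b(a)=\int_0^\infty\big(g(a+h)-g(a)\big)\Pi(\dd h),\qquad
b^*(a)=|g(a)|+\sup_{0<l\le1}\frac{|P_lg(a)-g(a)|}{l}.
\]
Then, $P_lg-g=\int_0^lP_{l'}b\,\dd l'$. Since $\int\min(h,z)\,\Pi(\dd h)\le C\sqrt z$, we have
\begin{equation}\label{eq:hold}
|b|\le b^*\le C,\qquad |b^*(a)-b^*(a')|\le C|a-a'|^{1/2}.
\end{equation}
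We claim that
\begin{equation}\label{eq:L2}
\int_0^\infty e^{-2\alpha a}\,b^*(a)^2\,\dd a\le CN(g).
\end{equation}
The function $\tilde g(a)=e^{-\alpha|a|}g(|a|)$ has squared $H^{1/2}(\R)$ norm at most $CN(g)$. For $a\ge0$, the product $e^{-\alpha a}b(a)$ equals
\[
\tilde b(a)=\int_0^\infty\big(e^{\alpha h}\tilde g(a+h)-\tilde g(a)\big)\Pi(\dd h).
\]
The Fourier multiplier $\int(e^{(\alpha+i\omega)h}-1)\Pi(\dd h)$ is bounded by $C(1+|\omega|)^{1/2}$, so $\|\tilde b\|_2^2\le CN(g)$. Let $\tilde P_l$ be defined like $P_l$, with the law of $T_l-T_0$ tilted by $e^{\alpha h}$ and normalized. This is a convolution semigroup, and $e^{-\alpha a}|P_lb(a)|\le C\tilde P_l|\tilde b|(a)$ for $l\le1$. For a strongly measurable semigroup that contracts $L^1$ and $L^\infty$, the supremum of the averages $l^{-1}\int_0^l\tilde P_{l'}\,\dd l'$ is bounded on $L^2$ \citep[Section VIII.7]{DS58}. This proves \eqref{eq:L2}.

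{\it Step 3: The last term in \eqref{eq:three}.} By optional sampling, it equals $|\E^*\int_0^Lb(T_l)\,\dd l|$. By \eqref{eq:dens} and \eqref{eq:rho}, this is at most
\[
\gamma\,\E^*L^2+\int_{-l_0}^{l_0}\E^*\big[|b(T_l)|;\,|b(T_l)|>\gamma|l|\big]\dd l
\le C\gamma\Lambda(\tau)+\frac C\gamma\int_0^\infty e^{-ra}b(a)^2\,\dd a ,
\]
and \eqref{eq:L2} applies.

{\it Step 4: The two middle terms.} They are at most
\[
C\,\E^*[b^*(\tau)\varrho_\tau;G]\le C\gamma\Lambda(\tau)+C\,\E^*V,\qquad
V=\sup_a\big(b^*(a)\varrho_a-\gamma\varrho_a^2\big)^+{\bf1}_{\{\varrho_a\le l_0\}}.
\]
For dyadic $\beta\le\sup b^*$, let $\zeta_\beta$ be the first time at which $b^*\ge\beta$ and $\varrho\le\min(l_0,2\beta/\gamma)$. If the expression defining $V$ is positive at a time when $\beta\le b^*<2\beta$, then it is at most $\beta^2/\gamma$, and $\zeta_\beta<\infty$. Hence,
\[
\E^*V\le\gamma^{-1}\sum_\beta\beta^2\,\P^*(\zeta_\beta<\infty).
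\]
Suppose that $\zeta_\beta<\infty$. By \eqref{eq:hold}, we have $b^*\ge\beta/2$ during the next $\beta^2/C$ units of time. By the strong Markov property, with conditional probability at least $1/2$, the process $\varrho$ rises by at most $\min(l_0,\beta)$ during that period. Comparing expected occupation times and using \eqref{eq:dens}, we obtain
\[
\beta^2\P^*(\zeta_\beta<\infty)\le C\int_{\{b^*\ge\beta/2\}}\P^*\big(\varrho_a\le\min(2l_0,3\beta/\gamma)\big)\dd a
\le\frac{C\beta^2}{\gamma^2}\int_{\{b^*\ge\beta/2\}}e^{-ra}\,\dd a .
\]
Summing over $\beta$ and applying \eqref{eq:L2} gives $\E^*V\le C\gamma^{-3}N(g)$.
\end{proof}

\subsection{The Performance of the Harmonic Rule}

\begin{proposition}\label{prop:small}
There is a $\kappa\in(0,1)$, depending only on $r,\la,s_\pm$, and $x$, with the following property. If $\Delta$ is regular and $|\Delta|\le\kappa$, then
\[
J(\ph)-\psi\le C\big(N(\Delta)+{\cal I}\big),\qquad {\cal I}=\int_0^\infty e^{-2\alpha t}\,\|D_t/t\|_{L^\infty(\P)}^2\,\dd t .
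\]
\end{proposition}

\begin{proof}
The processes $g_r$ and $g_\la$ are regular, bounded by $C\kappa$, and of size at most $CN(\Delta)$. Take $\gamma$ and $\kappa$ small. By \eqref{eq:dual} and Lemma \ref{lem:stab}, every strategy satisfies
\[
\big|x^{-p}J(\pi)-J_0-\Lambda(\tau)\big|\le\tfrac12\Lambda(\tau)+CN(\Delta),
\]
in which $J_0=1-p\,\E^*g_r(T_0)+\E^*g_\la(T_0)$ does not depend on $\pi$. In particular, $x^{-p}\psi\ge J_0-CN(\Delta)$. It remains to show that $\Lambda(\tau)\le C(N(\Delta)+{\cal I})$ when $\tau$ comes from $\ph$.

Put $\varkappa_a=k_{t(a)}-k$. Then, $|\varkappa_{a(t)}|\le C|D_t|/t\le C\min(1,1/t)$. Continuing \eqref{eq:X} beyond ruin, we find
\[
\ln X_{t(a)}=U_a+r\Delta(a)+I_a,\qquad I_a=-\bar\theta\int_0^a\varkappa\,\dd B^*-\bs\int_0^a\varkappa^2\,\dd a' .
\]
Since $\int_0^\infty\varkappa^2\dd a\le C$, each exponential moment of $I_a$ is bounded uniformly in $a$. Therefore,
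\[
\P^*(\tau>a)\le\P^*(U_a<\hat ra/2)+\P^*(I_a<r-\hat ra/2)\le Ce^{-ra/4}\le Ce^{-4\alpha a}.
\]
It\^o's formula and the Cauchy--Schwarz inequality give
\[
\E^*\big[I_\tau^2e^{p|I_\tau|}\big]\le C\,\E^*\big[\cosh((p+1)I_\tau)-1\big]
\le C\,\E^*\!\int_0^\tau\varkappa_a^2\cosh((p+1)I_a)\,\dd a\le C\,{\cal I}.
\]
At ruin, $U_\tau=-r\Delta(\tau)-I_\tau$. Multiplying by $U_\tau$ shows that $U_\tau^2\le2r|\Delta(\tau)|\varrho_\tau+I_\tau^2$, which we use on $G$. Off $G$, we use $\ell(U_\tau)\le C(\kappa^2+I_\tau^2e^{p|I_\tau|})$. Lemma \ref{lem:stab}, with $g=\Delta$, yields
\[
\Lambda(\tau)\le C(\gamma+\kappa)\Lambda(\tau)+C\gamma^{-3}N(\Delta)+C\,{\cal I}.
\]
For small $\gamma$ and $\kappa$, the first term on the right is absorbed by the left side.
\end{proof}

The following remark removes the restriction on $\Delta$. If we replace $s$ by $\bs$ after a stopping time $T$, then wealth is unaffected up to $T$. Thus, $J(\ph)$ and $\psi$ each change by at most $\E e^{-\la T}$, while $D_t$ becomes $D_{t\wedge T}$. We call this {\it freezing at $T$}.

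\begin{theorem}\label{thm:path}
For every deterministic measurable path $s$ with values in $[s_-,s_+]$, and every $\bs\in[s_-,s_+]$,
\[
J(\ph)-\psi\le C\,{\cal R},\qquad
{\cal R}=\int_0^\infty e^{-\alpha t}\Big[\big(A(0,t)-\bs\big)^2+\int_0^1\big(A(t,t+h)-\bs\big)^2\dd h\Big]\dd t .
\]
\end{theorem}

\begin{proof}
Let $T$ be the first time at which $|D_t|=\kappa\bs$. If $T<\infty$, then $|D|\ge\kappa\bs/2$ on $[T,T+1/C]$. Hence, ${\cal R}\ge e^{-\alpha T}/(C(1+T)^2)$, and so $e^{-\la T}\le e^{-2\alpha T}\le C{\cal R}$.

Freeze at $T$. For the frozen path, a bi-Lipschitz change of variables gives
\[
N(\Delta)+{\cal I}\le C\int_0^\infty e^{-2\alpha t}\Big[D_t^2+\frac{D_t^2}{t^2}+\int_0^1\big(A(t,t+h)-\bs\big)^2\dd h\Big]\dd t .
\]
Here, increments over lags between $1$ and $C$ have been absorbed by the term $D_t^2$. The bracket is bounded, and freezing does not change it for $t<T-1$. Since $D_t=t(A(0,t)-\bs)$, the right side is at most $C({\cal R}+e^{-2\alpha T})$. Apply Proposition \ref{prop:small}.
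\end{proof}

The next theorem allows the volatility to depend on $B$ in any adapted way.

\begin{theorem}\label{thm:lev}
Suppose that, for constants $\bs\in[s_-,s_+]$, $\eta\in(0,1)$, and $C_2,C_3,\dots$,
\begin{equation}\label{eq:mom}
\|D_{t'}-D_t\|_{L^n(\P)}\le C_n\,\eta\,(1+t')\sqrt{t'-t}\qquad(0\le t<t',\ n\ge2).
\end{equation}
Then, $J(\ph)-\psi\le C\eta^\beta$ for each $\beta<2$, in which $C$ also depends on $\beta$ and on the $C_n$.
\end{theorem}

\begin{proof}
We may assume that $\eta$ is small. Fix $\iota\in(0,1)$ with $2-2\iota>\beta$. Put $\eta_1=\eta^{1-\iota}$ and $T_*=(2/\la)\ln(1/\eta)$. Let $T$ be the smaller of $T_*$ and the first $t'$ such that
\[
|D_{t'}-D_t|\ge\eta_1\sqrt{t'-t}+3s_+\eta^2\quad\hbox{for some }t\le t'.
\]
If $T<T_*$, then $|D_{t'}-D_t|>\eta_1\sqrt{t'-t}$ for two multiples $t<t'$ of $\eta^2$ in $[0,T_*]$. By Markov's inequality, this has probability at most $(1+T_*)^2\eta^{-4}(C_n(1+T_*)\eta^\iota)^n$, which is at most $C\eta^2$ for large $n$. Thus, $\E e^{-\la T}\le C\eta^2$.

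After freezing at $T$, both $D$ and $\Delta$ have the modulus
\[
\phi(h)=C\min\big(h,\ \eta_1\sqrt h,\ \eta_1\sqrt{T_*}\big).
\]
Consequently, $|\Delta|\le\kappa$, $N(\Delta)\le C\eta_1^2\ln^2(1/\eta)$, and ${\cal I}\le C\eta_1^2\ln(1/\eta)$. Proposition \ref{prop:small} completes the proof.
\end{proof}

\section{Bounding the Excess Probability of Ruin from Below}

In this section, we show that fluctuations of $s$ force the optimal multiplier to vary with wealth, which the multiplier of a linear rule cannot do. Until Section 4.3, the path $s$ is deterministic and measurable.

\subsection{The Minimum Probability of Ruin with Foresight}

Let $\Psi(t,u)$ be the minimum probability of ruin when one starts at time $t$ with shortfall $e^u$, $u\le0$. Put
\[
k_-=\frac{r-\la/p(s_-)}{s_+},\qquad k_+=\frac r{s_-}.
\]
Then, $k(s)\in[k_-,k_+]$ for all $s\in[s_-,s_+]$.

\begin{lemma}\label{lem:hjb}
The function $\Psi$ is continuous, $\Psi(t,0)=1$, and $\Psi_u$ and $\Psi_{uu}$ are continuous for $u<0$. Moreover,
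\begin{equation}\label{eq:bounds}
K:=\frac{\Psi_u}{\Psi_{uu}-\Psi_u}\in[k_-,k_+],\qquad 1+\frac1{k_+}\le\frac{\Psi_u}\Psi\le1+\frac1{k_-}.
\end{equation}
With $Q=1/K$, we have, in the sense of distributions,
\begin{equation}\label{eq:pde}
\Psi_t=\la\Psi+(s_tK-r)\Psi_u,\qquad Q_t+rQ_u=s_t(K_u+K_{uu}).
\end{equation}
For every strategy,
\begin{equation}\label{eq:regret}
J(\pi)-\psi=\E\int_0^{\tau_0}e^{-\la t}s_t\,\frac{\Psi_u}{K}\,(k_t-K)^2\,\dd t ,
\end{equation}
in which the integrand is evaluated at $(t,\ln X_t)$ and is zero once $X_t=0$.
\end{lemma}

\begin{proof}
We construct a function with these properties and then identify it. First, let $s$ be smooth and constant on $[T-1,\infty)$. Consider
\begin{equation}\label{eq:bell}
\Psi_t-\la\Psi+r\Psi_u+s_t\min_{k_-\le k\le k_+}\big\{k^2(\Psi_{uu}-\Psi_u)-2k\Psi_u\big\}=0,
\end{equation}
with $\Psi(t,0)=1$ and $\Psi(T,u)=e^{p(s_T)u}$. The terminal function solves the equation near $T$. On a bounded cylinder, a uniformly parabolic Bellman equation with smooth coefficients and smooth compatible data has a classical solution. Its derivatives $\Psi_t,\Psi_u,\Psi_{uu}$ satisfy local H\"older estimates up to the boundary \citep[Chapter 6]{K87}. We solve on $[-n,0]$, with the value $e^{-p(s_T)n}$ at $-n$, and let $n\to\infty$. This gives a bounded solution on the half-line for which these derivatives are bounded and continuous.

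Comparison gives $0\le\Psi\le e^{p(s_-)u}$, so $\Psi_u(t,0)\ge p(s_-)$. Comparison of $\Psi$ with its translates gives $\Psi_u\ge0$.

Let $v_\pm=k_\pm(\Psi_{uu}-\Psi_u)-\Psi_u$. Where $v_+<0$, the minimum in \eqref{eq:bell} is attained at $k_+$ and is less than $-k_+\Psi_u$. This cannot happen at $u=0$, where it would imply $\la<(r-s_tk_+)\Psi_u\le0$. It does not happen at $t=T$. On the open set $\{v_+<0\}$, the function $\Psi$ solves a linear equation whose coefficients do not depend on $u$, so $v_+$ solves the same equation. By the maximum principle for bounded solutions, that set is empty.

Likewise, where $v_->0$, the minimum is attained at $k_-$ and exceeds $-k_-\Psi_u$. At $u=0$, this would imply $\la>(r-s_+k_-)p(s_-)=\la$. The same argument gives $v_-\le0$. Thus,
\[
(1+1/k_+)\Psi_u\le\Psi_{uu}\le(1+1/k_-)\Psi_u .
\]
It follows that $\Psi_u>0$, and integration from $-\infty$ yields \eqref{eq:bounds}. The minimizer in \eqref{eq:bell} is, therefore, $K$, which gives the first equation in \eqref{eq:pde} and interior smoothness. Differentiating that equation,
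\[
(\ln\Psi_u)_t=\la+s_t(K_u+K+1)-r(1+Q).
\]
Since $(\ln\Psi_u)_u=1+Q$, the second equation follows. It can be written as
\[
Q_t+(s_tK^2Q_u)_u+(r+s_tK^2)Q_u=0 .
\]
Bounded solutions of a uniformly parabolic equation in divergence form have interior H\"older estimates that depend only on the bounds of the solution and the coefficients \citep[Chapter III, Section 10]{LSU68}. We extend $s$ to negative times so that $t=0$ is interior.

For measurable $s$, take smooth, eventually constant paths $s^n\to s$ almost everywhere, with values in $[s_-,s_+]$. Along a subsequence, the solutions and their first two $u$-derivatives converge locally uniformly in $u<0$. The limit satisfies \eqref{eq:bounds} and \eqref{eq:pde}. By mollification in $t$, It\^o's formula applies to the bounded process $e^{-\la t}\Psi(t,\ln X_t)$. Its drift is the integrand in \eqref{eq:regret}. Localization and monotone convergence give \eqref{eq:regret} with $\Psi(0,\ln x)$ in place of $\psi$.

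Finally, use the feedback multipliers $K^n$ of the approximations. Under them, $\ln X$ has bounded drift and uniformly elliptic noise, so it spends uniformly little discounted time near $0$. The right side of \eqref{eq:regret}, therefore, tends to zero. Hence, $\Psi(0,\ln x)=\psi$, and the same holds for every starting point.
\end{proof}

\subsection{The Cost of Linearity}

We measure the dependence of the optimal multiplier on wealth by
\[
\cE(t)=\min_{k\in\R}\int_{-1}^0|u|\,\big(K(t,u)-k\big)^2\dd u\le C .
\]

\begin{lemma}\label{lem:lin}
Every linear rule satisfies $J(\pi)-\psi\ge C^{-1}\int_1^2\cE(t)\,\dd t$.
\end{lemma}

\begin{proof}
Let $\hat k_t$ be the distance from $k_t$ to $[k_-,k_+]$. For a small constant $\iota>0$, let $t_1$ be the largest time in $[0,2]$ such that $\int_0^{t_1}\hat k_t^2\dd t\le\iota$. By \eqref{eq:X},
\[
\ln X_t=\ln x+\beta(v_t)+b_t,\qquad v_t=\int_0^t2sk^2\,\dd t',\qquad b_t=\int_0^t\big[r-(2k+k^2)s\big]\dd t',
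\]
for a Brownian motion $\beta$. Since $r-2ks\ge-k^2s^2/r$, we have $\dd b\ge-C\,\dd v$. Also, $b_t\le(r+s_+)t$ and $k_-^2\le2k_t^2+2\hat k_t^2$. We can, therefore, fix $\iota$ so that, on $[0,t_1]$,
\[
v_t\le C,\qquad b_t\le Cv_t+\tfrac12|\ln x|,\qquad v_t\ge1/C\ \hbox{ if }t\ge1 .
\]

Suppose that $t_1<2$. With probability at least $1/C$, we have $-1\le\beta(v)+Cv<\frac12|\ln x|$ for all $v\le v_{t_1}$. On this event, $-C\le\ln X<0$ on $[0,t_1]$. By \eqref{eq:bounds} and \eqref{eq:regret}, $J(\pi)-\psi\ge\iota/C$, which suffices.

Suppose that $t_1=2$. Fix $t\in[1,2]$ and $u\in[-1,0)$. Ignoring ruin, the Gaussian density of $\ln X_t$ at $u$ is at least $1/C$. Given $\ln X_t=u$, the process $\beta$ is a Brownian bridge with bounded endpoints. Ruin has not occurred if
\[
\beta(v)<\tfrac12|\ln x|-Cv\ \hbox{ on }[0,v_t/2],\qquad
\beta(v)<\beta(v_t)+|u|-C(v_t-v)\ \hbox{ on }[v_t/2,v_t].
\]
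With probability at least $1/C$, the midpoint $\beta(v_t/2)$ lies at least $1$ below both lines. A bridge of duration $h$ whose ends lie $z_1$ and $z_2$ below a line stays below it with probability $1-e^{-2z_1z_2/h}$. Hence,
\[
\P(\ln X_t\in\dd u,\ t<\tau_0)\ge C^{-1}|u|\,\dd u .
\]
Insert this bound into \eqref{eq:regret}.
\end{proof}

The next lemma recovers the fluctuations of $s$ from $\cE$. Its last step adapts the usual proof of trace inequalities for weighted Sobolev spaces; compare \citet{LM72}.

\begin{lemma}\label{lem:trace}
Let $\bar\cE=\int_0^\infty e^{-\la t}\cE(t)\,\dd t$. Then,
\[
\min_{\bs\in\R}\int_0^1\!\!\int_0^1\big(A(t,t')-\bs\big)^2\,\dd t\,\dd t'\le C\bar\cE .
\]
\end{lemma}

\begin{proof}
{\it Step 1: The exponent changes slowly.} Fix a smooth probability density $\varphi$ with compact support in $(-1,-\frac12)$, and set $P(t)=1+\int Q\varphi\,\dd u$. By \eqref{eq:pde},
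\[
P'=\int\big[rQ\varphi'+s_tK(\varphi''-\varphi')\big]\dd u .
\]
Subtracting constants from $Q$ and $K$ does not change this integral. It follows from this and from the definition of $\cE$ that
\begin{equation}\label{eq:P}
|P'(t)|^2+\int_{-1}^0|u|\,\big(1+Q-P(t)\big)^2\dd u\le C\cE(t).
\end{equation}

{\it Step 2: $\Psi$ is nearly a power of the shortfall.} Let $R(t)=\int(\Psi-\Psi_u/P)\varphi\,\dd u$ and $\tilde k=1/(P-1)$. By \eqref{eq:pde},
\[
\Big(1-\frac{\partial_u}P\Big)\Psi_t=\la\Big(\Psi-\frac{\Psi_u}P\Big)+(s_t\tilde k-r)\Psi_u\frac{P-1-Q}P+\Big(1-\frac{\partial_u}P\Big)\big[s_t(K-\tilde k)\Psi_u\big].
\]
Integrate against $\varphi$, move the last derivative onto $\varphi$, and use \eqref{eq:P}. This gives $|R'-\la R|\le C\sqrt{\cE}$. Because $R$ is bounded,
\[
|R(t)|\le C\int_t^\infty e^{-\la(t'-t)}\sqrt{\cE(t')}\,\dd t'\le C\sqrt{\bar\cE}\qquad(0\le t\le1).
\]
Now, put $p=P(0)$, $k=1/(p-1)$, $q=pk$, and $\bs=(rp-\la)/q$. Define
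\[
H=|K-k|+|\Psi_u/\Psi-p| .
\]
By \eqref{eq:P}, we have $|P-p|^2\le C\bar\cE$ on $[0,1]$ and $\int_0^1\int_{-1}^0|u|(K-k)^2\dd u\,\dd t\le C\bar\cE$. The function $\Psi-\Psi_u/p$ has $\varphi$-average ${\cal O}(\bar\cE^{1/2})$ and $u$-derivative ${\cal O}(|K-k|)$. By the Cauchy--Schwarz inequality, its square at $(t,u)$ is at most
\[
C\bar\cE+C\big(1+\big|\ln|u|\big|\big)\int_{-1}^0|u'|\,(K(t,u')-k)^2\,\dd u' .
\]
Moreover, $\Psi\ge1/C$ for $u\ge-1$. Writing $\bar H(z)=\|H(\cdot,-z)\|_{L^2(0,1)}$, we conclude that
\begin{equation}\label{eq:H}
\int_0^1z\,\bar H(z)^2\,\dd z\le C\bar\cE .
\end{equation}

{\it Step 3: The boundary at ruin.} The function $\Phi=\ln\Psi$ satisfies
\[
\Phi(t,0)=0,\qquad\Phi_t=q(s_t-\bs)+{\cal O}(H),\qquad\Phi_{uu}=\Phi_u(1+Q-\Phi_u)={\cal O}(H).
\]
For $0<z\le1$, the function $\Theta_z(t)=2\Phi(t,-z/2)-\Phi(t,-z)$ is minus a second difference of $\Phi$. Thus,
\[
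|\Theta_z(t)|\le C\int_0^zz'H(t,-z')\,\dd z',\qquad
\Theta_z'(t)=q(s_t-\bs)+{\cal O}\big(H(t,-z/2)+H(t,-z)\big).
\]
Average the second relation over $[t,t+z^2]$. By Minkowski's inequality,
\[
\big\|A(\cdot,\cdot+z^2)-\bs\big\|_{L^2(0,1-z^2)}\le C\Big[\frac1{z^2}\int_0^zz'\bar H(z')\,\dd z'+\bar H(z/2)+\bar H(z)\Big].
\]
Square both sides and integrate with respect to $2z\,\dd z$. By the Cauchy--Schwarz inequality, the first term contributes at most
\[
C\int_0^1z^{-2}\int_0^z(z')^2\bar H(z')^2\,\dd z'\,\dd z\le C\int_0^1z\bar H(z)^2\,\dd z .
\]
The lemma now follows from \eqref{eq:H}.
\end{proof}

\subsection{The Spectral Law}

\begin{theorem}\label{thm:main}
Let the volatility be independent and strictly stationary, with $s_t\in[s_-,s_+]$ and ${\rm Cov}(s_0,s_t)=\int e^{i\omega t}F(\dd\omega)$. Then,
\begin{equation}\label{eq:main}
\frac\Gamma C\le\inf_{\pi\ \rm linear}J(\pi)-\psi^\circ\le J(\ph)-\psi^\circ\le C\,\Gamma,\qquad
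\Gamma=\int_\R\frac{\omega^2}{1+|\omega|^3}\,F(\dd\omega),
\end{equation}
in which $C$ depends only on $r,\la,s_-,s_+$, and $x$. In particular, $J(\ph)-\psi\le C\Gamma$.
\end{theorem}

\begin{proof}
In the proof of Lemma \ref{lem:hjb}, the limit is unique, so the whole approximating sequence converges. Choose the approximations by a fixed mollification and cutoff. Then, $\Psi$, $K$, and the feedbacks $K^n$ depend measurably on the path. Conditioning on the path gives $\psi^\circ=\E\Psi(0,\ln x)$, and we may apply the deterministic results path by path.

Let $A_\omega(t,t')$ be the average of $e^{i\omega\,\cdot}$ between $t$ and $t'$. Note that
\begin{equation}\label{eq:Aw}
|A_\omega(t,t')|\le\min\Big(1,\frac2{|\omega(t'-t)|}\Big).
\end{equation}

{\it Upper bound.} Apply Theorem \ref{thm:path} with $\bs=A(0,1)$. We have
\[
\E\big(A(t,t')-A(0,1)\big)^2=\int|A_\omega(t,t')-A_\omega(0,1)|^2F(\dd\omega).
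\]
For $|\omega|\le1$, the integrand is at most $\omega^2(1+t+t')^2$. For $|\omega|>1$, use \eqref{eq:Aw}, which gives $\int_0^\infty|A_\omega(t,t+h)|^2\dd h\le4/|\omega|$. Hence, $\E{\cal R}\le C\Gamma$.

{\it Lower bound.} The quantity $\cE(t)$ is a fixed functional of the shifted path $s_{t+\cdot}$, so its expectation does not depend on $t$. By Lemmas \ref{lem:lin} and \ref{lem:trace}, every linear rule satisfies
\[
J(\pi)-\psi^\circ\ge\frac1C\,\E\min_{\bs}\int_0^1\!\!\int_0^1(A(t,t')-\bs)^2\,\dd t\,\dd t'=\frac1C\int V(\omega)\,F(\dd\omega),
\]
in which $V(\omega)=\iint|A_\omega|^2-|\iint A_\omega|^2$, with integrals over the unit square. The function $V$ is continuous. It is positive for $\omega\ne0$ because $A_\omega(t,t)=e^{i\omega t}$ is not constant. As $\omega\to0$, we have $V(\omega)\sim\omega^2/24$. As $|\omega|\to\infty$, we have $\iint|A_\omega|^2\asymp1/|\omega|$, while $\iint A_\omega={\cal O}(\ln|\omega|/|\omega|)$ by \eqref{eq:Aw}. Therefore, $V(\omega)\asymp\omega^2/(1+|\omega|^3)$.
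\end{proof}

\section{Fast and Slow Volatility Factors}

In this section, we apply the results to the model of \citet{BHY11}. Constants may now depend on the coefficients and initial values of the model, but not on $\eps$ or $\delta$.

\subsection{Two Correlated Factors}

Let $\sigma_t=f(Y_t,Z_t)$, with $f$ continuous, bounded, and bounded away from zero, and let
\begin{equation}\label{eq:YZ}
\dd Y_t=\frac1\eps(m-Y_t)\,\dd t+\nu\sqrt{\frac2\eps}\,\dd B^{(2)}_t,\qquad
\dd Z_t=\delta g_1(Z_t)\,\dd t+\sqrt\delta\,g_2(Z_t)\,\dd B^{(3)}_t .
\end{equation}
Here, $g_1$ and $g_2$ are smooth and grow at most linearly, and $Z_0=z$ is fixed. Write $s(y,z)=(\mu-r)^2/(2f^2(y,z))$. Let $\langle\cdot\rangle$ denote averaging with respect to the ${\cal N}(m,\nu^2)$ density $\phi_0$, and put $\bs=\langle s(\cdot,z)\rangle$. Define $\chi$ by $\chi(m)=0$ and
\[
\chi'(y)=\frac1{\nu^2\phi_0(y)}\int_y^\infty\big(s(y',z)-\bs\big)\phi_0(y')\,\dd y' .
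\]
Then, $\chi'$ is bounded and $(m-y)\chi'+\nu^2\chi''=\bs-s(y,z)$. By It\^o's formula,
\begin{equation}\label{eq:corr}
\int_0^t\big(s(Y_{t'},z)-\bs\big)\dd t'=\nu\sqrt{2\eps}\int_0^t\chi'(Y_{t'})\,\dd B^{(2)}_{t'}-\eps\big(\chi(Y_t)-\chi(Y_0)\big).
\end{equation}

\begin{corollary}\label{cor:two}
Suppose that $f$ is Lipschitz in $z$, uniformly in $y$, and fix $Y_0$. For any correlations among $B$, $B^{(2)}$, and $B^{(3)}$, and every $\beta<1$,
\[
J(\ph)-\psi={\cal O}\big((\eps+\delta)^\beta\big)\qquad\hbox{as }\eps,\delta\to0 .
\]
\end{corollary}

\begin{proof}
In each $L^n$, the increment of \eqref{eq:corr} over $[t,t']$ is ${\cal O}(\sqrt{\eps(t'-t)})$. This follows from the Burkholder--Davis--Gundy inequality and the Gaussian increments of $Y$. Also, $|s_t-s(Y_t,z)|\le C\min(1,|Z_t-z|)$, which is ${\cal O}(\sqrt{\delta t})$ in each $L^n$. Thus, \eqref{eq:mom} holds with $\eta=\sqrt{\eps+\delta}$.
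\end{proof}

The harmonic rule, therefore, matches the minimum probability of ruin through the orders $\sqrt\eps+\sqrt\delta$ without using any parameter of the factors.

\subsection{The Value of Foresight}

For the rest of this section, $\sigma_t=f(Y_t)$ with $f$ not constant, $Y_0\sim{\cal N}(m,\nu^2)$, the factor $Y$ is independent of $B$, and ${\bf F}$ is generated by $B$ and $Y$. We take $p,k,q$ at $\bs$, as in Section 3. The {\it spot rule} $\pi^{\rm s}$ has the multiplier $k(s_t)$.

\begin{theorem}\label{thm:fast}
In this model, for all small $\eps$,
\[
\psi-\psi^\circ\asymp J(\ph)-\psi^\circ\asymp\eps\ln(1/\eps),\qquad J(\pi^{\rm s})-\psi\ge1/C .
\]
\end{theorem}

\begin{proof}
For any ${\bf F}$-strategy, the process $\Xi_t=e^{-\la t}X_t^pe^{-q\eps\chi(Y_t)}$ has the drift
\[
\Xi_t\big[p(p-1)s_t(k_t-k)^2+q^2\nu^2\eps\,\chi'(Y_t)^2\big].
\]
The maximum of $|Y|$ over a unit interval has sub-Gaussian norm ${\cal O}(\sqrt{\ln(1/\eps)})$. Hence, $\E\sup_te^{-\la t}|e^{-q\eps\chi(Y_t)}-1|\le C\eps\sqrt{\ln(1/\eps)}$. Localizing as in Lemma \ref{lem:hjb}, we obtain, uniformly in $\pi$,
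\begin{equation}\label{eq:id}
J(\pi)=x^p+p(p-1)\,\E\int_0^{\tau_0}\Xi_ts_t(k_t-k)^2\,\dd t+{\cal O}\big(\eps\sqrt{\ln(1/\eps)}\big).
\end{equation}
Thus, $\psi$ and the probability of ruin under the linear rule $k_t\equiv k$ both equal $x^p+o(\eps\ln(1/\eps))$.

By the Hermite expansion, ${\rm Cov}(s_0,s_t)=\sum_{n\ge1}a_n^2e^{-n|t|/\eps}$ with $0<\sum a_n^2<\infty$. Therefore,
\[
\Gamma\asymp\sum_{n\ge1}a_n^2\,\frac\eps n\ln\frac n\eps\asymp\eps\ln(1/\eps),
\]
and the first assertion follows from Theorem \ref{thm:main}.

Under the spot rule, given $Y$, the shortfall stays in $(x/2,1)$ during $[0,1]$ with probability at least $1/C$, as in Lemma \ref{lem:lin}. The expectation in \eqref{eq:id} is then at least $C^{-1}\langle e^{-q\eps\chi}(k(s)-k)^2\rangle$. This has a positive limit because $k(\cdot)$ is strictly decreasing and $f$ is not constant.
\end{proof}

\subsection{The Cost of an Unknown Factor Drift}

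We finally compare the harmonic rule with $\psi$ itself and with all strategies that must learn the model. The logarithm below has the same origin as that in the prediction bounds of \citet{R84}. For $|\vartheta|\le1$, add $2\nu^2\vartheta\chi'(Y_t)/\eps$ to the drift of $Y$, and keep the law of $Y_0$. A subscript $\vartheta$ refers to this model. Put
\[
\Sigma=2\nu^2\langle(\chi')^2\rangle,\qquad {\cal K}=p(p-1)\,x^p\,\bs\,k'(\bs)^2\,\Sigma .
\]

\begin{theorem}\label{thm:learn}
For $\vartheta=0$, we have $J(\ph)-\psi\sim{\cal K}\,\eps\ln(1/\eps)$ as $\eps\to0$. Let $\pi^\eps$ be any strategies that are nonanticipating functionals of $(B,Y)$ and do not depend on $\vartheta$. Then,
\[
\liminf_{\iota\to0}\ \liminf_{\eps\to0}\ \frac1{2\iota}\int_{-\iota}^\iota\frac{J_\vartheta(\pi^\eps)-\psi_\vartheta}{\eps\ln(1/\eps)}\,\dd\vartheta\ \ge\ {\cal K},
\]
and equality holds for $\pi^\eps=\ph$.
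\end{theorem}

\begin{proof}
The perturbed factor stays within a bounded distance of the Ornstein--Uhlenbeck process driven by the same noise. Its invariant density is proportional to $e^{2\vartheta\chi}\phi_0$, and the corresponding $\chi_\vartheta'$ is bounded uniformly in $\vartheta$. Thus, \eqref{eq:corr} and \eqref{eq:id} hold in each model, with uniform constants. Restricting \eqref{eq:id} to $t\in[\eps,1]$ and substituting $t=\eps^a$ gives
\begin{equation}\label{eq:log}
\frac{J_\vartheta(\pi)-\psi_\vartheta}{\eps\ln(1/\eps)}\ge\int_0^1G_\vartheta(\eps^a)\,\dd a-o(1),\qquad
G_\vartheta(t)=p_\vartheta(p_\vartheta-1)\,\frac t\eps\,\E_\vartheta\big[\Xi_ts_t(k_t-k_\vartheta)^2;\,t<\tau_0\big].
\end{equation}
For fixed $a\in(0,1)$, we have $t\to0$ and $t/\eps\to\infty$.

{\it The harmonic rule.} By \eqref{eq:corr}, $k_t-k_\vartheta$ is ${\cal O}(\min(1,\sqrt{\eps/t}))$ in each $L^n$. The times outside $[\eps,1]$, therefore, contribute ${\cal O}(\eps)$ to \eqref{eq:id}. Hence, \eqref{eq:log} is an equality up to $o(1)$, and $G_\vartheta\le C$. By the martingale central limit theorem, $\sqrt{t/\eps}\,(A(0,t)-\bs_\vartheta)$ is asymptotically normal with variance $\Sigma_\vartheta=2\nu^2\langle(\chi_\vartheta')^2\rangle_\vartheta$. It is asymptotically independent of $Y_t$. Indeed, deleting the last $\sqrt{t\eps}$ units of time does not affect the limit, and $Y$ returns to equilibrium during that period. Also, $\sup_{[0,t]}|X-x|\to0$ in probability. By uniform integrability,
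\[
G_\vartheta(\eps^a)\to p_\vartheta(p_\vartheta-1)\,x^{p_\vartheta}\,\bs_\vartheta\,k'(\bs_\vartheta)^2\,\Sigma_\vartheta .
\]
The limit is continuous in $\vartheta$. Dominated convergence proves both assertions about $\ph$.

{\it Arbitrary strategies.} Let $\vartheta$ be uniform on $[-\iota,\iota]$. We may pass to a sequence of $\eps$ that attains the inner lower limit, and we may assume that this limit is finite. By \eqref{eq:id}, the integral $\int_0^{\tau_0}\Xi_{t'}(k_{t'}-k_\vartheta)^2\dd t'$ then tends to zero in probability. Stopping \eqref{eq:X} when $X$ leaves a neighborhood of $x$ shows again that $\sup_{[0,t]}|X-x|\to0$ in probability.

By Girsanov's theorem, the posterior law of $\vartheta$ given $\cF_t$ is a normal law truncated to $[-\iota,\iota]$. Before truncation, its precision is $i_t=(2\nu^2/\eps)\int_0^t\chi'(Y_{t'})^2\dd t'$, and its center is $\vartheta+{\cal O}_{\P}(i_t^{-1/2})$. The ergodic theorem gives
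\[
\frac t\eps\,{\rm Var}(k_\vartheta\mid\cF_t)\to\frac{(\partial_\vartheta k_\vartheta)^2}{2\nu^2\langle(\chi')^2\rangle_\vartheta}\qquad\hbox{in probability.}
\]
Since $k_t$ is $\cF_t$-measurable, $\E[(k_t-k_\vartheta)^2\mid\cF_t]$ is at least this conditional variance. In $G_\vartheta$, replace the weight $p_\vartheta(p_\vartheta-1)\Xi_t$ by its minimum over $|\vartheta|\le\iota$. That minimum is $\cF_t$-measurable and converges in probability to $\min_{|\vartheta|\le\iota}p_\vartheta(p_\vartheta-1)x^{p_\vartheta}$. Moreover, $\E_\vartheta s_t\to\bs_\vartheta$. Apply Fatou's lemma in \eqref{eq:log}, and let $\iota\to0$. The resulting lower bound is
\[
p(p-1)\,x^p\,\bs\,k'(\bs)^2\,\frac{(\partial_\vartheta\bs_\vartheta|_{\vartheta=0})^2}\Sigma .
\]
Integration by parts gives $\partial_\vartheta\bs_\vartheta|_{\vartheta=0}=2\langle\chi\,(s-\bs)\rangle=\Sigma$, so this bound equals ${\cal K}$.
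\end{proof}

\section{Examples and Observations}

\subsection*{Observation 1}

Theorem \ref{thm:main} reduces the analysis of a stationary, independent volatility to one integral. Let $\zeta$ be a fixed stationary process with values in $[s_-,s_+]$, independent of $B$. Splitting the integral in \eqref{eq:main} at $|\omega|=1$ gives the following exact orders of $J(\ph)-\psi^\circ$, and of the excess for the best linear rule, as $\eps,\delta\to0$.
\begin{center}
\begin{tabular}{llll}
\hline
Regime & $s_t$ & Order of the spectral density of $\zeta$ & Excess\\
\hline
Fast, long memory & $\zeta_{t/\eps}$ & $|\omega|^{\gamma-1}$ near $0$, $0<\gamma<1$ & $\eps^\gamma$\\
Fast, short memory & $\zeta_{t/\eps}$ & $1$ near $0$ & $\eps\ln(1/\eps)$\\
Fast, antipersistent & $\zeta_{t/\eps}$ & $|\omega|^{\gamma-1}$ near $0$, $\gamma>1$ & $\eps$\\
Slow, possibly rough & $\zeta_{\delta t}$ & $|\omega|^{-1-\gamma}$ near $\infty$, $0<\gamma<2$ & $\delta^\gamma$\\
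\hline
\end{tabular}
\end{center}
At every speed, $\Gamma\le{\rm Var}(s_0)$. The loss is, thus, at most of second order in the size of the fluctuations.

\subsection*{Observation 2}

Volatility enters the Black--Scholes strategy twice, through the factor $\sigma^{-2}$ and through the exponent $p$. Theorem \ref{thm:fast} shows that the two should be treated differently. The current value belongs in the first, and an average belongs in the second. If the updating advice of \citet{BHY11} is applied to both, then it is not asymptotically optimal under fast mean reversion. This does not conflict with their comparison of strategies, which was made at a moderate speed.

\subsection*{Observation 3}

Our results have three limitations. The constant in \eqref{eq:main} depends on initial wealth and on the volatility bounds, and we have not computed its value. The general lower bound concerns linear rules and the benchmark with foresight; we have extended it to all nonanticipating strategies only for the fast factor. For volatility that depends on the stock's noise, we have proved only the upper bound of Theorem \ref{thm:lev}, which gives every exponent below $2$.

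\end{document}
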